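# Maximal Segments on a Line Are Disjoint: Level Lines of the Binomial Tail and Applications to Image Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the detection theory of Desolneux, Moisan and Morel, a segment of a digital image is rated by a binomial tail, and it is maximal when it is best rated among its subsegments and supersegments. These authors showed that maximal segments on the same line are disjoint, provided that a conjecture on the binomial tail is true. We prove disjointness unconditionally, for every precision $p\in(0,1)$ and for all maximal segments, meaningful or not. The proof rests on a description of the curvature of every level line of the incomplete Beta function in the plane of its two parameters. Apart from one straight line, each level line is strictly concave, is strictly convex, or has exactly one inflection point, and we determine which case occurs. It follows that both conjectures of Desolneux, Moisan and Morel hold for $p<1/2$, the range for which they were stated, and fail for $p\geqslant 1/2$. For histograms, we prove that maximal intervals whose exact binomial tail is at most $1/4$ are disjoint. This covers all maximal 1-meaningful intervals.

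**Contents.** 1 Introduction. 2 Definition of maximal segments. 3 Level lines of the binomial tail. 4 Properties of maximal segments. 5 Intervals of a histogram.

## 1 Introduction

In [4] and [5], Desolneux, Moisan and Morel proposed to detect an alignment by the smallness of its number of false alarms. For a segment with $l$ points, $k$ of which have the right direction, this number is proportional to the probability $P(k,l)$ of at least $k$ successes in $l$ trials of probability $p$. One true alignment produces many nested detections, so only the *maximal* ones are kept. The method describes each line unambiguously if its maximal segments do not overlap. The general theory is presented in [6].

**The disjointness problem.** Theorem 2 of [5] asserts this property for $p<1/2$, under an inequality called Conjecture 1. That inequality follows from Conjecture 2, which says that the level lines of a continuous extension of $P$ are concave on an explicit domain. The evidence in [5] is of three kinds. The integer case of the inequality was checked by computer for $p=1/16$ and total lengths up to 256. Concavity was proved for the Gaussian and large deviations approximations of $P$. It was also proved for the exact tail at lengths beyond an unspecified function of the density of aligned points (Theorem 4 of [5]). For histograms, disjointness was proved after replacing the binomial tail by a relative entropy (Proposition 16 of [5]). We know of no later publication that settles the conjectures or the exact histogram problem.

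The continuous extension of $P$ is an incomplete Beta function, whose convexity properties have been studied one parameter at a time. Finner and Roters [7], and later Karp [10], determined its log-concavity or log-convexity in each parameter. Askitis [1] proved that Beta quantiles are log-concave in the first parameter. Along a level line both parameters move, and these results do not give the curvature. The closest theorem is that of Berg and Pedersen [2]: the median of the Gamma law is strictly convex in the shape parameter. It corresponds to the level $1/2$ in the limit $p\to0$.

We obtain the following results.

- We determine the sign of the curvature along all level lines, for all $p\in(0,1)$ and all levels $\lambda\in(0,1)$ (Theorem 1).
- Conjectures 1 and 2 are true exactly when $p<1/2$ (Theorem 2).
- Distinct maximal segments of a line are disjoint for every $p\in(0,1)$, with no condition on lengths or numbers of false alarms (Theorem 3). The conclusion thus survives where the conjectures fail.
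- Distinct maximal intervals of a histogram are disjoint if their exact binomial tails are at most $1/4$ (Theorem 4). An example shows that some bound of this kind is needed.

Our method expresses the derivatives of a level line as differences of moments of two conditional laws, and counts the crossings of their densities. The rule that turns crossings into moment inequalities is classical; see Karlin and Novikoff [9]. Pairing the two points at which an exponent takes the same value is a device going back at least to Watson [12]. The concavity in our Lemma 2 has a limiting case ($m\to0$) that was established by Lyon [11, Lemma 3], by another argument, in a study of the Beta median. The comparison of two overlapping events with their union and intersection comes from [5].

The paper is organized as follows. Section 2 recalls the definitions and the conjectures. Section 3 describes the level lines. Section 4 applies this description to segments. Section 5, which does not depend on Sections 3 and 4, treats histograms.

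## 2 Definition of maximal segments

### 2.1 Number of false alarms

We fix $p\in(0,1)$ and write $q=1-p$. A line is a finite sequence of points, each of which is either aligned or not. A segment is a non-empty set of consecutive points. If a segment $S$ has $l$ points, of which $k$ are aligned, we set

$$P(S)=P(k,l)=\sum_{i=k}^{l}\binom li p^iq^{l-i}.$$

Its number of false alarms in an $N\times N$ image is $N^4P(S)$. The factor $N^4$ plays no part in the next definition.

**Definition 1 (maximal segment [5])** *A segment $S$ is maximal if $P(T)\geqslant P(S)$ for every segment $T\subset S$, and $P(T)>P(S)$ for every segment $T\supsetneq S$.*

Notice that two distinct maximal segments cannot be nested.

### 2.2 Continuous extension and level lines

For $a,b>0$, let $X$ have the Beta density $x^{a-1}(1-x)^{b-1}/B(a,b)$ on $(0,1)$, and put

$$I(a,b)=\mathrm P[X\leqslant p],\qquad I(0,b)=1.$$

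The extension of $P$ used in [5] is $\tilde P(k,l)=I(k,l-k+1)$. For a segment, $a$ is thus the number of aligned points and $b-1$ is the number of other points.

The function $I$ is analytic on $(0,\infty)^2$, and

$$\partial_aI=\mathrm{Cov}(\mathbf 1_{X\leqslant p},\ln X)<0,\qquad \partial_bI=\mathrm{Cov}(\mathbf 1_{X\leqslant p},\ln(1-X))>0 .$$

For fixed $b$, it decreases from 1 to 0 as $a$ goes from 0 to $\infty$. For fixed $a$, it increases from 0 to 1 as $b$ goes from 0 to $\infty$.

**Definition 2 (level line)** *For $\lambda\in(0,1)$, the function $A=A_{p,\lambda}$ is defined on $(0,\infty)$ by $I(A(b),b)=\lambda$.*

It is an analytic bijection of $(0,\infty)$ with $A'>0$. In particular $A(0+)=0$. We have

$$I(a,b)\geqslant\lambda\iff a\leqslant A(b),\tag{1}$$

and the same equivalence holds with strict inequalities. Replacing $X$ by $1-X$ shows that

$$A_{q,1-\lambda}\ \text{ is the inverse function of }\ A_{p,\lambda}.\tag{2}$$

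In the $(k,l)$ plane the level line is $k=A(b)$, $l=A(b)+b-1$, so that

$$\frac{d^2k}{dl^2}=\frac{A''(b)}{(1+A'(b))^3}.\tag{3}$$

### 2.3 The two conjectures

The following statements are made in [5] for $p<1/2$.

**Conjecture 1** *For real numbers $l,l',l''\geqslant1$ and $k\in[0,l]$, $k'\in[0,l']$, $k''\in[0,l'']$,*

$$\min\Big(p,\tilde P(k,l),\tilde P(k+k'+k'',l+l'+l'')\Big)<\max\Big(\tilde P(k+k',l+l'),\tilde P(k+k'',l+l'')\Big).\tag{4}$$

**Conjecture 2** *The level lines of $\tilde P$ satisfy $d^2k/dl^2<0$ at every point of $D_p=\{p(l-1)+1\leqslant k\leqslant l\}$.*

## 3 Level lines of the binomial tail

### 3.1 The shape of a level line

**Theorem 1** *Let $p,\lambda\in(0,1)$ and $A=A_{p,\lambda}$. If $p=\lambda=1/2$, then $A(b)=b$. In all other cases:*

1. *if $p\leqslant1/2$ and $\lambda\leqslant1/2$, then $A''<0$ on $(0,\infty)$;*
2. *if $p\geqslant1/2$ and $\lambda\geqslant1/2$, then $A''>0$ on $(0,\infty)$;*
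3. *if $\lambda<1/2<p$, there is $b_*\in(0,\infty)$ such that $A''>0$ on $(0,b_*)$ and $A''<0$ on $(b_*,\infty)$;*
4. *if $p<1/2<\lambda$, there is $b_*\in(0,\infty)$ such that $A''<0$ on $(0,b_*)$ and $A''>0$ on $(b_*,\infty)$.*

We shall show that $A''$ vanishes at most once (Proposition 1). The behaviour of $A$ near 0 and near $\infty$ then decides between the cases.

### 3.2 Asymptotic estimates

**Lemma 1** *Put $\rho=(1-\lambda)/\lambda$.*

1. *As $b\to0$, $A(b)/b\to\rho$. If $p>1/2$, then $A(b)>\rho b$ for all small $b$.*
2. *If $p\leqslant1/2$ and $\lambda\leqslant1/2$, then $A(b)\leqslant\rho b$ for all $b$.*
3. *As $b\to\infty$, $A(b)/b\to p/q$. If $\lambda<1/2$, then $A(b)>pb/q$ for all large $b$.*

**Proof :** Let $n=a+b$. The variable $w=X/(1-X)$ has density proportional to $w^{a-1}(1+w)^{-n}$. We substitute $w=(p/q)z^{1/a}$ below $p/q$, and $w=(p/q)z^{-1/b}$ above it. This gives

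$$\frac{I(a,b)}{1-I(a,b)}=\frac ba\cdot\frac FG,\qquad F=\int_0^1(q+pz^{1/a})^{-n}dz,\quad G=\int_0^1(p+qz^{1/b})^{-n}dz.\tag{5}$$

On the level line, therefore, $A(b)/b=\rho F/G$. When $b\to0$ we also have $a=A(b)\to0$, and dominated convergence yields

$$F=1-n\ln q+o(n),\qquad G=1-n\ln p+o(n).$$

Hence $F/G=1+n\ln(p/q)+o(n)$, which proves 1.

For 2, take $a=\rho b\geqslant b$. Then $q+pz^{1/a}\geqslant q+pz^{1/b}\geqslant p+qz^{1/b}$, so $F\leqslant G$. By (5), $I(\rho b,b)\leqslant\lambda$, which means $A(b)\leqslant\rho b$.

For 3, write $I(a,b)=\mathrm P[qY\leqslant pZ]$, where $Y$ and $Z$ are independent Gamma variables of shapes $a$ and $b$. By the law of large numbers, $I(rb,b)$ tends to 1 if $r<p/q$ and to 0 if $r>p/q$. By the central limit theorem, it tends to $1/2$ if $r=p/q$. We conclude by (1). □

### 3.3 Two preliminary lemmas

For $m\in(0,1)$, consider the strictly convex function

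$$U(x)=-m\ln x-(1-m)\ln(1-x),\qquad 0<x<1 .$$

Its minimum is $y_0=U(m)$. Each value $y>y_0$ is taken at two points $x_1<m<x_2$. We set

$$u=m-x_1,\qquad v=x_2-m,\qquad t_i=\ln\frac{x_i}{1-x_i},\qquad d=t_2-t_1 .$$

The map $y\mapsto d$ is an increasing diffeomorphism from $(y_0,\infty)$ onto $(0,\infty)$. We may thus regard $\Lambda=\ln(v/u)$ as a function of $d$.

**Lemma 2** *The function $\Lambda$ has the limits $\Lambda(0+)=0$ and $\Lambda(\infty)=\ln\frac{1-m}m$. It is concave and non-decreasing if $m\leqslant1/2$. It is convex and non-increasing if $m\geqslant1/2$.*

**Proof :** The first limit follows from $U''(m)>0$, and the second from $x_1\to0$, $x_2\to1$. Changing $m$ into $1-m$ changes $\Lambda$ into $-\Lambda$, and $\Lambda=0$ when $m=1/2$. So we may assume that $\tau=1-2m>0$. Put $\sigma=m(1-m)$ and $V_i=x_i(1-x_i)$, so that

$$V_1=\sigma-\tau u-u^2,\qquad V_2=\sigma+\tau v-v^2 .$$

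In the variable $t=\ln\frac x{1-x}$ we have $dU/dt=x-m$ and $dx/dt=x(1-x)$. With primes denoting derivatives in $d$, we get $-ut_1'=vt_2'$ and $t_2'-t_1'=1$. Therefore

$$u'=\frac{vV_1}{u+v},\qquad v'=\frac{uV_2}{u+v}.$$

It follows that

$$\Lambda'=\tau+\sigma\Big(\frac1v-\frac1u\Big),\qquad \Lambda''=\frac{\sigma uv}{u+v}\Big(\frac{V_1}{u^3}-\frac{V_2}{v^3}\Big).\tag{6}$$

The equation $U(x_1)=U(x_2)$ and the definition of $d$ give $x_2/x_1=e^{(1-m)d}$ and $(1-x_2)/(1-x_1)=e^{-md}$. Thus $V_2/V_1=e^{\tau d}$, and

$$W:=\ln\frac{u^3V_2}{v^3V_1}=\tau d-3\Lambda .$$

By (6), $W''=-3\Lambda''$ has the same sign as $W$. Moreover $W(0+)=0$ and $W(\infty)=+\infty$. If $W$ took a negative value, it would have a negative interior minimum, at which $W''<0$. This is impossible. Hence $W\geqslant0$ and $\Lambda''\leqslant0$. Finally, a bounded concave function on $(0,\infty)$ is non-decreasing. □

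Let $\epsilon_0,\dots,\epsilon_j$ be alternating signs. We say that a function $f$ on $(y_0,\infty)$ has *pattern* $(\epsilon_0,\dots,\epsilon_j)$ if there are $y_0\leqslant y_1\leqslant\dots\leqslant y_j\leqslant y_{j+1}=\infty$ such that $\epsilon_if\geqslant0$ on each $(y_i,y_{i+1})$. Some of these intervals may be empty.

**Lemma 3 (sign rule, see [9])** *Let $f$ have pattern $(\epsilon_0,\dots,\epsilon_j)$ and finite moments, and not vanish almost everywhere. If its moments of orders $0,\dots,j-1$ are zero, then $\epsilon_j\int y^jf(y)\,dy>0$.*

**Proof :** Let $i$ be the number of finite points among $y_1,\dots,y_j$, and let $Q(y)=\prod_{r=1}^i(y-y_r)$. Then $\epsilon_iQf\geqslant0$, so $\epsilon_i\int Qf>0$. This forces $i=j$, and then $\int Qf=\int y^jf$. □

### 3.4 Inflection points

**Proposition 1** *Assume that $\lambda\leqslant1/2$ and $(p,\lambda)\neq(1/2,1/2)$. If $A''(b)=0$, then $A'''(b)<0$.*

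**Proof :** Fix any $b>0$, and put $a=A(b)$ and $m=A'(b)/(1+A'(b))$. The vector $(m,1-m)$ is tangent to the level line at $(a,b)$. Let $X$ have the Beta law with parameters $(a,b)$, and let $U$ be the function of Section 3.3 for this $m$.

For $z\in(0,1)$, let $f_z$ be the density of $U(X)$ given $X\leqslant z$, minus its density given $X>z$. We denote the moments of $f_z$ by $\mu_j(z)$. They are finite, and $\mu_0(z)=0$.

*Step 1: derivatives as moments.* Moving the parameters to $(a+ms,b+(1-m)s)$ multiplies the density of $X$ by $e^{-sU}$, up to normalization. Let $\Theta(s)$ be the value of $\ln\frac I{1-I}$ at this point. For small $s$,

$$\Theta(s)-\Theta(0)=\ln \mathrm E\big[e^{-sU(X)}\mid X\leqslant p\big]-\ln \mathrm E\big[e^{-sU(X)}\mid X>p\big].$$

If $j$ is the first index with $\mu_j(p)\ne0$, this is equivalent to $(-s)^j\mu_j(p)/j!$ as $s\to0$. On the other hand, the mean value theorem in the first variable gives

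$$\Theta(s)-\Theta(0)=(C+o(1))\big[A(b+(1-m)s)-a-ms\big],$$

where $C=-\partial_a\ln\frac I{1-I}>0$. The bracket is $O(s^2)$. Comparing the two expressions, we obtain

$$\mu_1(p)=0,\qquad \mu_2(p)=C(1-m)^2A''(b),\tag{7}$$

and

$$A''(b)=0\ \Longrightarrow\ \mu_3(p)=-C(1-m)^3A'''(b).\tag{8}$$

*Step 2: the sign of $\mu_1$.* The number $\mu_1(z)$ has the sign of

$$\varphi(z)=\mathrm E\big[(U(X)-\mathrm EU(X))\mathbf 1_{X\leqslant z}\big].$$

On $(0,1)$, the function $U-\mathrm EU(X)$ is successively positive, negative and positive. Since $\varphi(0)=\varphi(1)=0$, the function $\varphi$ has exactly one zero in $(0,1)$, and by (7) this zero is $p$. Thus

$$\mu_1(z)>0\ \text{ for } z<p,\qquad \mu_1(z)<0\ \text{ for } z>p.\tag{9}$$

*Step 3: the sign of $f_z$.* Put $\delta=a(1-m)-bm$. Then $x^a(1-x)^b=e^{-(a+b)U(x)}e^{\delta t}$, where $t=\ln\frac x{1-x}$. Consequently the parts $\{X<m\}$ and $\{X>m\}$ contribute to the density of $U(X)$ the terms

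$$g_1(y)=\frac{e^{-(a+b)y+\delta t_1}}{B(a,b)\,u},\qquad g_2(y)=\frac{e^{-(a+b)y+\delta t_2}}{B(a,b)\,v}.$$

Their ratio is

$$R(y)=\frac{g_1(y)}{g_2(y)}=\exp\big(\Lambda(d)-\delta d\big),$$

which we extend by continuity with $R(y_0)=1$. Let $c_z=\mathrm P[X\leqslant z]/\mathrm P[X>z]$. We have the following description of $f_z$.

- For $y>U(z)$, we have $x_1<z<x_2$, and $f_z(y)$ has the sign of $R(y)-c_z$.
- For $y_0<y<U(z)$, both $x_1$ and $x_2$ are on the same side of $z$. Then $f_z(y)<0$ if $z<m$, and $f_z(y)>0$ if $z>m$.

By the limits in Lemma 2, $R$ can be constant only if $\delta=0$ and $m=1/2$. In that case $a=b$ and, by symmetry, $\mu_1(1/2)=0$. Then (9) gives $p=1/2$, whence $\lambda=1/2$, which is excluded. So no $f_z$ vanishes almost everywhere, and Lemma 3 may be applied.

*Step 4: the case $\delta\geqslant0$.* By Lemma 2, $\ln R$ is concave in $d$ if $m\leqslant1/2$, and non-increasing if $m\geqslant1/2$. In both cases every set $\{R\geqslant c\}$ is an interval.

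We claim that $p<m$. Suppose that $m\leqslant p$. Then $\mathrm P[X\leqslant m]\leqslant\lambda\leqslant1/2$, so $c_m\leqslant1=R(y_0)$. The interval $\{R\geqslant c_m\}$ then contains $y_0$, and $f_m$ has pattern $(+,-)$. Lemma 3 gives $\mu_1(m)<0$, so $m>p$ by (9). This contradiction proves the claim.

Since $p<m$, the function $f_p$ is negative outside the interval $\{y\geqslant U(p):R(y)\geqslant c_p\}$. It therefore has pattern $(-,+,-)$. By Lemma 3 and (7), $A''(b)<0$.

*Step 5: the case $\delta<0$.* Now $\ln R$ is increasing if $m\leqslant1/2$, and convex in $d$ if $m\geqslant1/2$. Every set $\{R<c\}$ is therefore an interval.

If $p\geqslant m$, then $f_p$ has pattern $(+,-,+)$, and $A''(b)>0$ by Lemma 3 and (7).

If $p<m$, then $f_p$ has pattern $(-,+,-,+)$. This is the only case left in which $A''(b)$ may vanish. If it does, then $\mu_0(p)=\mu_1(p)=\mu_2(p)=0$, and Lemma 3 gives $\mu_3(p)>0$. By (8), $A'''(b)<0$. □

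**Proof of Theorem 1 :** The case $p=\lambda=1/2$ follows from $I(b,b)=1/2$. Assume now the hypotheses of Proposition 1. At each of its zeros, $A''$ passes from positive to negative values, so it has at most one zero. Hence there is $b_*\in[0,\infty]$ such that $A''>0$ on $(0,b_*)$ and $A''<0$ on $(b_*,\infty)$.

Recall that $A(0+)=0$. If $b_*>0$, then $A(b)/b$ is strictly increasing on $(0,b_*)$, and there it exceeds its limit $\rho$ at 0. If $b_*=0$, then $A(b)/b$ is decreasing and stays below $\rho$. By parts 1 and 2 of Lemma 1, $b_*=0$ if and only if $p\leqslant1/2$. This proves case 1.

If $b_*=\infty$, then $A(b)/b$ increases to $p/q$, so $A(b)\leqslant pb/q$ for all $b$. By part 3 of Lemma 1, this cannot happen when $\lambda<1/2$. This proves case 3.

Cases 2 and 4 follow from cases 1 and 3 by (2), since inverting an increasing function exchanges convexity and concavity. □

## 4 Properties of maximal segments

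We shall use an elementary property of a concave function $\Phi$:

$$b_0\leqslant b_1,b_2\leqslant b_3,\quad b_0+b_3=b_1+b_2\quad\Longrightarrow\quad \Phi(b_0)+\Phi(b_3)\leqslant\Phi(b_1)+\Phi(b_2).\tag{10}$$

If $\Phi$ is strictly concave, equality requires $b_0=b_1$ or $b_0=b_2$.

### 4.1 Proof of the two conjectures

**Theorem 2** *If $p<1/2$, Conjectures 1 and 2 are true, and (4) remains true when the entry $p$ of the minimum is replaced by $1/2$. If $p\geqslant1/2$, both statements are false.*

**Proof :** Let $p<1/2$. We first recall why $\tilde P<1/2$ on $D_p$ (this is in Lemma 4 of [5]). Points of $D_p$ have $l\geqslant1$, and by monotonicity it is enough to take $k=p(l-1)+1$. The Beta density is then proportional to $e^{(l-1)w(x)}$, with $w(x)=p\ln x+q\ln(1-x)$. For $0<x<p$,

$$w(p+x)-w(p-x)=2p\,\mathrm{artanh}\frac xp-2q\,\mathrm{artanh}\frac xq>0 .$$

So $(p,2p)$ has at least as much mass as $(0,p)$. Since $2p<1$, we get $\tilde P<1/2$. Conjecture 2 now follows from case 1 of Theorem 1 and from (3).

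Let $(a_i,b_i)$, for $i=0,1,2,3$, be the $(a,b)$ coordinates of the points

$$(k,l),\quad(k+k',l+l'),\quad(k+k'',l+l''),\quad(k+k'+k'',l+l'+l'').$$

The $b_i$ satisfy the hypotheses of (10), and $a_0+a_3=a_1+a_2$. Let $\lambda$ be the right-hand side of (4), and suppose that (4) fails with $1/2$ in place of $p$. Then $\lambda\leqslant1/2$, so $A=A_{p,\lambda}$ is strictly concave. By (1) and (10),

$$a_0+a_3\leqslant A(b_0)+A(b_3)\leqslant A(b_1)+A(b_2)\leqslant a_1+a_2 .$$

Equality must hold throughout. Thus $a_i=A(b_i)$ for all $i$, and $b_0$ equals $b_1$ or $b_2$. This gives $l'=0$ or $l''=0$, a contradiction.

Now let $p\geqslant1/2$. The point $(k,l)=(1,1)$ lies in $D_p$ and has level $p$. By Theorem 1, the line $A_{p,p}$ is convex, so Conjecture 2 fails. The line $A=A_{p,1/2}$ is convex too. Take

$$k=l=A(1)=\frac{\ln(1/2)}{\ln p}\geqslant1,\qquad k'=k''=\frac{A(3)-A(1)}2,\qquad l'=l''=k'+1 .$$

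The left-hand side of (4) equals $1/2$. The right-hand side is $I\big(\tfrac12(A(1)+A(3)),2\big)\leqslant1/2$. So Conjecture 1 fails. □

### 4.2 Disjointness for every precision

**Theorem 3 (maximal segments are disjoint)** *For every $p\in(0,1)$, two distinct maximal segments of the same line have no common point.*

For $p<1/2$, this follows from Theorem 2 above and Theorem 2 of [5]. The proof below covers all $p$ at once. It uses an additional fact: a maximal segment is at least as well rated as each run of aligned points inside it. This lets us replace the convex part of the level line by a straight line.

**Lemma 4** *Let $\lambda\leqslant p$, $A=A_{p,\lambda}$ and $\alpha=A(1)$. Assume that $A(b_1)\leqslant\alpha b_1$ for some $b_1>1$. Then*

$$\hat A(b)=\min\big(A(b),\alpha b\big)$$

*is concave on $[1,\infty)$, and it equals $A$ on $[b_1,\infty)$.*

**Proof :** The case $p=\lambda=1/2$ is trivial. Otherwise, case 4 of Theorem 1 is excluded by $\lambda\leqslant p$. So $\psi(b)=A(b)-\alpha b$ is strictly convex on $(0,b_*)$ and concave on $(b_*,\infty)$, for some $b_*\in[0,\infty]$. We have $\psi(0+)=\psi(1)=0$ and $\psi(b_1)\leqslant0$. We must show that $\min(\psi,0)$ is concave on $[1,\infty)$ and that $\psi\leqslant0$ on $[b_1,\infty)$.

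If $b_*\leqslant1$, then $\psi$ is concave on $[1,\infty)$, and both claims follow.

If $b_*>1$, strict convexity gives $\psi(b)>0$ for all finite $b\in(1,b_*]$. Hence $b_*<b_1$. The function $\min(\psi,0)$ is concave on $[b_*,\infty)$, and it vanishes on $[1,b_*]$ and in a neighbourhood of $b_*$. It is thus concave on $[1,\infty)$. Finally, $\psi(b_*)>0\geqslant\psi(b_1)$ and concavity give $\psi\leqslant0$ on $[b_1,\infty)$. □

**Proof of Theorem 3 :** Suppose that two distinct maximal segments $S_1$ and $S_2$ meet. They are not nested. Put $S_0=S_1\cap S_2$ and $S_3=S_1\cup S_2$. Let $a_i$ be the number of aligned points of $S_i$, and $b_i-1$ the number of its other points. Then $a_0+a_3=a_1+a_2$, and the $b_i$ satisfy the hypotheses of (10).

We may assume that $\lambda:=P(S_1)\geqslant P(S_2)$. By maximality of $S_1$,

$$P(S_0)\geqslant\lambda,\qquad P(S_3)>\lambda .$$

In particular $\lambda<1$. So $S_1$ contains an aligned point, and maximality gives $\lambda\leqslant P(1,1)=p$. With $A=A_{p,\lambda}$, relation (1) yields

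$$a_0\leqslant A(b_0),\qquad a_1=A(b_1),\qquad a_2\geqslant A(b_2),\qquad a_3<A(b_3).\tag{11}$$

One point of $S_1\setminus S_2$ is adjacent to $S_2$. This point is not aligned. Otherwise, since $P(k+1,l+1)\leqslant P(k,l)$, adding it to $S_2$ would contradict the maximality of $S_2$. Hence $b_1\geqslant2$.

If $S_1$ contains $r$ consecutive aligned points, then $I(r,1)=P(r,r)\geqslant\lambda$, that is, $r\leqslant\alpha=A(1)$. For $i=0,1$, the non-aligned points cut $S_i$ into $b_i$ runs of aligned points, some possibly empty. Therefore

$$a_0\leqslant\alpha b_0,\qquad A(b_1)=a_1\leqslant\alpha b_1 .$$

Lemma 4 applies. Together with (11) and $b_3\geqslant b_1$, it gives $a_0\leqslant\hat A(b_0)$ and $a_3<\hat A(b_3)$. By (10),

$$a_0+a_3<\hat A(b_0)+\hat A(b_3)\leqslant\hat A(b_1)+\hat A(b_2)\leqslant a_1+a_2,$$

which is a contradiction. □

## 5 Intervals of a histogram

### 5.1 Maximal intervals

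Consider $M\geqslant1$ points distributed among $L$ ordered bins. The bins have positive prior probabilities, which are all equal to $1/L$ in [5]. For an interval $J$ of bins, let $k(J)$ be its number of points and $p(J)$ its prior probability. We put

$$\mathcal B(k,x)=\sum_{i=k}^M\binom Mi x^i(1-x)^{M-i},\qquad \mathcal B(J)=\mathcal B(k(J),p(J)).$$

The interval $J$ is $\varepsilon$-meaningful if $\frac{L(L+1)}2\mathcal B(J)\leqslant\varepsilon$. It is maximal if it satisfies Definition 1 with $\mathcal B$ in place of $P$. We work with this exact tail, whereas [5] defines maximality through its large deviations estimate.

**Theorem 4** *Two distinct maximal intervals $J_1,J_2$ with $\mathcal B(J_1)\leqslant1/4$ and $\mathcal B(J_2)\leqslant1/4$ are disjoint. In particular, distinct maximal $\varepsilon$-meaningful intervals are disjoint whenever $\varepsilon\leqslant\max\big(1,L(L+1)/8\big)$.*

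**Remark :** Some bound on $\mathcal B$ is necessary. Take $M=L=5$, a uniform prior, and one point in each bin. Intervals of lengths $1,\dots,5$ have tails $0.67232$, $0.66304$, $0.68256$, $0.73728$ and $1$. All intervals of length 2 are maximal, and they overlap. We do not claim that $1/4$ is the best constant.

Theorem 3 does not apply here, because the number of trials is fixed and the probability varies. For $\lambda\in(0,1)$, define $0=\theta_0<\theta_1<\dots<\theta_M<1$ by

$$\mathcal B(k,\theta_k)=\lambda\qquad(1\leqslant k\leqslant M).$$

These are the lower confidence limits of Clopper and Pearson [3].

**Proposition 2** *If $\lambda\leqslant1/4$, the increments $h_k=\theta_{k+1}-\theta_k$ satisfy $h_0<h_1<\dots<h_{M-1}$.*

### 5.2 Convexity of the thresholds

In this subsection $\lambda\leqslant1/4$ and $M\geqslant2$. We shall use twice the classical inequality between the logarithmic and geometric means:

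$$\frac{x'-x}{\ln(x'/x)}\geqslant\sqrt{xx'}\qquad(0<x<x').\tag{12}$$

**Lemma 5** *For $1\leqslant k\leqslant M-1$, we have $k\ln(\theta_{k+1}/\theta_k)>1$.*

**Proof :** We use a theorem of Hoeffding [8, Theorem 5]. If $S$ is a sum of $M$ independent Bernoulli variables and $k$ is an integer with $\mathrm ES\leqslant k\leqslant M$, then $\mathrm P[S\leqslant k]$ is at least the corresponding probability for the binomial law with $M$ trials and the same mean.

Take $k-1$ variables of parameter 1, two of parameter $1/2$, and the rest of parameter 0. We get $\mathcal B(k+1,k/M)\geqslant1/4$, so $\theta_{k+1}\leqslant k/M$.

The function $\beta(x)=\binom Mkx^k(1-x)^{M-k}$ is therefore increasing on $[0,\theta_{k+1}]$. Since $\partial_x\mathcal B(k,x)=k\beta(x)/x$ and $\mathcal B(k,\theta_k)=\mathcal B(k+1,\theta_{k+1})$, we have

$$\beta(\theta_{k+1})=\mathcal B(k,\theta_{k+1})-\mathcal B(k,\theta_k)=\int_{\theta_k}^{\theta_{k+1}}\frac{k\beta(x)}x\,dx<\beta(\theta_{k+1})\,k\ln\frac{\theta_{k+1}}{\theta_k}.\qquad\square$$

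**Lemma 6** *We have $1-\theta_M\geqslant h_{M-1}$.*

**Proof :** Put $r=1-\theta_M$, so that $\lambda=(1-r)^M$. The claim is that $\theta_{M-1}\geqslant1-2r$. This is clear if $r\geqslant1/2$, which is always the case when $M=2$. So let $M\geqslant3$ and $r<1/2$, and put $y=r/(1-2r)$. Then

$$\mathcal B(M-1,1-2r)=(1-2r)^M(1+2My),\qquad\lambda=(1-2r)^M(1+y)^M .$$

It is thus enough to prove that $(1+y)^M\geqslant1+2My$.

Let $c=\ln4$. By (12), $c\leqslant-M\ln(1-r)\leqslant Mr/\sqrt{1-r}$. Hence

$$\frac Mc\geqslant\frac{\sqrt{1-r}}r=\sqrt{\Big(\frac1y+1\Big)\Big(\frac1y+2\Big)}\geqslant\frac1y+\sqrt2 .$$

Since $\sqrt2\,c>5/3$, this gives $(M-\frac53)y\geqslant c$. For $M\geqslant3$ we also have $(M-1)(M-2)\geqslant(M-\frac53)^2$. By the binomial formula,

$$\frac{(1+y)^M-1-My}{My}\geqslant\frac{(M-1)y}2+\frac{(M-1)(M-2)y^2}6\geqslant\frac c2+\frac{c^2}6=1.013\ldots>1.\qquad\square$$

**Lemma 7** *Let $1\leqslant k\leqslant M-1$. If $1-\theta_{k+1}\geqslant(M-k)h_k$, then $h_{k-1}<h_k$.*

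**Proof :** Put $h=h_k$. If $k=1$, Lemma 5 gives $h>(e-1)\theta_1>h_0$. If $k\geqslant2$ and $\theta_k\leqslant h$, then $h_{k-1}<\theta_k\leqslant h$. So assume that $k\geqslant2$ and $\theta_k>h$.

For integers $i,j\geqslant1$ and for $\xi,\eta>0$, define

$$\begin{aligned}\Delta(i,\xi;j,\eta)&=j\int_0^h(\xi+s)^i(\eta+h-s)^{j-1}ds-\xi^i(\eta+h)^j\\&=i\int_0^h(\xi+h-s)^{i-1}(\eta+s)^j\,ds-(\xi+h)^i\eta^j .\end{aligned}$$

The two expressions agree by an integration by parts followed by the change $s\mapsto h-s$. The first shows that $\Delta/\xi^i$ depends on $(i,\xi)$ only through the function $s\mapsto(1+s/\xi)^i$, and increases with it. The second shows the same for $\Delta/\eta^j$ and the function $s\mapsto(1+s/\eta)^j$. When $i+j=M$ and $\xi+h+\eta=1$, the first expression also gives

$$\binom Mi\Delta(i,\xi;j,\eta)=\mathcal B(i+1,\xi+h)-\mathcal B(i,\xi).\tag{13}$$

From now on let $\xi=\theta_k$, $\eta=1-\theta_{k+1}$ and $j=M-k$. By (13), $\Delta(k,\xi;j,\eta)=0$. We claim that, for $0<s\leqslant h$,

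$$\Big(1+\frac s{\xi-h}\Big)^{k-1}>\Big(1+\frac s\xi\Big)^k,\qquad\Big(1+\frac s{\eta+h}\Big)^{j+1}\geqslant\Big(1+\frac s\eta\Big)^j.\tag{14}$$

For the first inequality, put $\ell_s(x)=s/\ln(1+s/x)$. This quantity increases with $s$, so Lemma 5 gives $\ell_s(\xi)\leqslant\ell_h(\xi)<kh$. By (12), $\ell_s'(x)=\ell_s(x)^2/(x(x+s))\geqslant1$. Therefore

$$\ell_s(\xi-h)\leqslant\ell_s(\xi)-h<\frac{k-1}k\,\ell_s(\xi),$$

which is the first inequality. In the second, both sides equal 1 at $s=0$. Their logarithmic derivatives satisfy $\frac{j+1}{\eta+h+s}\geqslant\frac j{\eta+s}$, because $\eta\geqslant jh$ by hypothesis. This proves (14).

The first inequality in (14) gives $\Delta(k-1,\xi-h;j,\eta)>0$. The second then gives $\Delta(k-1,\xi-h;j+1,\eta+h)>0$. By (13), this means

$$\mathcal B(k-1,\theta_k-h)<\mathcal B(k,\theta_k)=\lambda .$$

Thus $\theta_{k-1}>\theta_k-h$. □

**Proof of Proposition 2 :** We argue by downward induction. The hypothesis of Lemma 7 holds for $k=M-1$ by Lemma 6. If it holds for some $k$, then $h_{k-1}<h_k$, and

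$$1-\theta_k=1-\theta_{k+1}+h_k\geqslant(M-k+1)h_k>(M-k+1)h_{k-1}.$$

So it holds for $k-1$, as long as $k\geqslant2$. □

### 5.3 Disjointness of maximal intervals

**Proof of Theorem 4 :** Suppose that $J_1$ and $J_2$ meet. They are not nested. Put $J_0=J_1\cap J_2$, $J_3=J_1\cup J_2$, $k_i=k(J_i)$, and

$$\lambda=\max(\mathcal B(J_1),\mathcal B(J_2))\in(0,1/4].$$

Maximality gives $\mathcal B(J_0)\geqslant\lambda$ and $\mathcal B(J_3)>\lambda$. We have $k_1,k_2,k_3\geqslant1$, and $\mathcal B(k,\cdot)$ is strictly increasing for $k\geqslant1$. Hence

$$p(J_0)\geqslant\theta_{k_0},\qquad p(J_1)\leqslant\theta_{k_1},\qquad p(J_2)\leqslant\theta_{k_2},\qquad p(J_3)>\theta_{k_3},$$

the first inequality being trivial if $k_0=0$. Moreover $k_0\leqslant k_1,k_2\leqslant k_3$ and $k_0+k_3=k_1+k_2$. By Proposition 2,

$$p(J_0)+p(J_3)>\theta_{k_0}+\theta_{k_3}\geqslant\theta_{k_1}+\theta_{k_2}\geqslant p(J_1)+p(J_2).$$

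This contradicts the additivity of $p$.

If $\varepsilon\leqslant L(L+1)/8$, every $\varepsilon$-meaningful interval has $\mathcal B\leqslant1/4$. This includes $\varepsilon\leqslant1$ when $L\geqslant3$. When $L\leqslant2$, any two intervals that meet are nested, so there is nothing more to prove. □

**Remark :** Section 7 of [5] asks whether the binomial tail decreases when the number of aligned points and the precision are multiplied by the same factor. Proposition 2 answers this for integer counts and tails at most $1/4$. Suppose that $\mathcal B(k,x)=\lambda\leqslant1/4$ and $k<k'\leqslant M$. Strict convexity and $\theta_0=0$ give $\theta_{k'}>k'x/k$, and so $\mathcal B(k',k'x/k)<\mathcal B(k,x)$.

## References

[1] D. Askitis, "Logarithmic concavity of the inverse incomplete beta function with respect to the first parameter", *Mathematica Scandinavica*, 127, pp. 111-130, 2021.

[2] C. Berg and H. L. Pedersen, "Convexity of the median in the gamma distribution", *Arkiv för Matematik*, 46, pp. 1-6, 2008.

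[3] C. J. Clopper and E. S. Pearson, "The use of confidence or fiducial limits illustrated in the case of the binomial", *Biometrika*, 26, pp. 404-413, 1934.

[4] A. Desolneux, L. Moisan and J.-M. Morel, "Meaningful alignments", *International Journal of Computer Vision*, 40, pp. 7-23, 2000.

[5] A. Desolneux, L. Moisan and J.-M. Morel, "Maximal meaningful events and applications to image analysis", *Annals of Statistics*, 31, pp. 1822-1851, 2003. Statements and sections are numbered here as in the CMLA preprint.

[6] A. Desolneux, L. Moisan and J.-M. Morel, *From Gestalt Theory to Image Analysis: A Probabilistic Approach*, Springer, 2008.

[7] H. Finner and M. Roters, "Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons", *Statistica Sinica*, 7, pp. 771-787, 1997.

[8] W. Hoeffding, "On the distribution of the number of successes in independent trials", *Annals of Mathematical Statistics*, 27, pp. 713-721, 1956.

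[9] S. Karlin and A. Novikoff, "Generalized convex inequalities", *Pacific Journal of Mathematics*, 13, pp. 1251-1279, 1963.

[10] D. B. Karp, "Normalized incomplete beta function: log-concavity in parameters and other properties", arXiv:1509.05120, 2015.

[11] R. F. Lyon, "On the median of the beta distribution in relation to the median of the gamma distribution", arXiv:2610.39202, 2026.

[12] G. N. Watson, "Theorems stated by Ramanujan (V): approximations connected with $e^x$", *Proceedings of the London Mathematical Society* (2), 29, pp. 293-308, 1929.
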